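# The Exact Cost of Bidding on Current Values in Online Fisher Markets with Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** In every period, buyers with linear utilities split a fixed budget among items whose log-values carry centered noise of size at most $\sigma$. The noise may be correlated across buyers. Yang, Lee, Chen and Lin (2024) proposed *online proportional response* for this market. They stated that, under i.i.d. input, each buyer has regret $O(\sqrt T)$ against the equilibrium of a stochastic Shmyrev program. We ask what fraction of this benchmark can be guaranteed to every buyer in the long run.

**Methodology/results:** The regret can in fact be linear. The worst-case fraction for online proportional response is exactly $1/\cosh^3\sigma$ under i.i.d. input, and exactly $e^{-2\sigma}/\cosh\sigma$ under periodic or ergodic input. No algorithm that does not know the distribution can guarantee more than $1/\cosh\sigma$ at a rate that is uniform over markets of a given size. Proportional response applied to the *previous* period's values attains this optimum in all three models. For a buyer whose own values are constant, the worst regret of either rule is $\tilde\Theta(T^{3/4})$, over i.i.d. markets with equal budgets and size polynomial in $T$.

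**Managerial implications:** When buyers face common shocks, letting all of them react to current values can sharply reduce one buyer's utility. A one-period delay restores the optimal worst-case guarantee and requires no disclosure of values.

## 1 Introduction

A market equilibrium gives each buyer the best bundle she can afford, so its fairness guarantee applies to buyers one at a time. A decentralized procedure that stands in for equilibrium should be judged in the same way, since a good aggregate objective can hide a large loss to one small buyer.

Proportional response is a standard procedure of this kind for Fisher markets. Each buyer divides her budget in proportion to the utility that the items in her last bundle provide. When values fluctuate, this instruction has two readings:

1. *Delayed rule:* evaluate yesterday's bundle at yesterday's values.
2. *Online rule:* evaluate yesterday's bundle at today's values.

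Yang et al. (2024) introduced the online rule and argued that it is the more natural one. They stated sublinear bounds on each buyer's regret under stationary, ergodic and periodic input. We show that these bounds fail, determine the sharp guarantees that replace them, and compare those guarantees with the best that any algorithm can offer.

### 1.1 Main Contributions

**Exact ratios.** Let $\sigma>0$ bound the noise in the log-values. The *ratio* of an algorithm is the long-run fraction of the benchmark of Yang et al. that it secures for every buyer, uniformly over equal-budget markets of any given size (Definition 3.1). For each entry below we prove a guarantee and give a matching construction.

| | Stationary input | Periodic or ergodic input |
|---|---|---|
| Online rule | $1/\cosh^3\sigma$ | $e^{-2\sigma}/\cosh\sigma$ |
| Delayed rule | $1/\cosh\sigma$ | $1/\cosh\sigma$ |
| Best algorithm | $1/\cosh\sigma$ | $1/\cosh\sigma$ |

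For example, suppose that values can halve or double. The delayed rule then secures 80% of the benchmark. The online rule secures 51.2% under stationary input and 20% under periodic input.

**Fixed markets with a permanent loss.** One family of markets gives both constants for the online rule (Proposition 3.2). These markets have equal budgets and positive values, and they do not depend on $T$. They are large, they have ties in value per unit price, and their shocks are common to all buyers.

**A limit for all algorithms.** The bound $1/\cosh\sigma$ holds even for a central planner who sees all realized values in advance (Theorem 4.3). Its proof uses near-ties that depend on $T$, so it does not exclude bounds that deteriorate near ties.

**The cost of other buyers' noise.** A buyer with constant values suffers no constant-factor loss under either rule. With stationary input and equal budgets, her regret is $\tilde O(T^{3/4})$ times her per-period benchmark. The exponent is attained with $T$ buyers and $T$ items (Theorem 4.4).

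### 1.2 Related Work

**Distributed algorithms for Fisher markets.** Proportional response is due to Wu and Zhang (2007) and Zhang (2011). The delayed rule is their rule run on realized utilities, and only its analysis here is new. Birnbaum et al. (2011) identified the static dynamics with mirror descent on the program of Shmyrev (2009). Cheung et al. (2018) bounded an aggregate potential when proportional response tracks a drifting market. Their result concerns CES utilities with $0<\rho<1$ and excludes the linear case.

**Online Fisher markets.** The closest work is Yang et al. (2024), whose model and benchmark we use. Our examples contradict the individual-regret bounds in their Theorems 4.1 and 5.1–5.3. Their one-step mirror descent inequality for the realized Shmyrev objective is unaffected. Gao et al. (2021) and Liao et al. (2022) obtain per-buyer guarantees through pacing, where spending can move between periods and the benchmark is different. Yang, Kumar and Kroer (2026) prove regret lower bounds for constrained bidders against each bidder's own hindsight optimum.

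**Techniques.** The bids of proportional response form a diagonal scaling of a matrix, and our construction uses the classical invariance of cycle products under scaling. One of our estimates is a gap argument in the spirit of bounds on scaling factors (Kalantari et al., 2008; see also Wang, 2026). The sharp stationary constant combines the argument behind the Kantorovich–Cassels inequality (Watson, 1955) with an optimality condition modeled on log-optimal portfolios (Bell and Cover, 1980).

### 1.3 Notations

Logarithms are natural, and $c=\cosh\sigma$ throughout. Products of vectors are coordinatewise. The notation $\tilde O$ hides constants depending on $\sigma$, and logarithms of the horizon, the market size and the reciprocals of budgets and prices.

## 2 Preliminaries

### 2.1 Static Linear Fisher Markets

There are $N$ buyers and $M$ divisible items in unit supply. Buyer $i$ has a budget $B_i>0$ and *base values* $v_{ij}>0$, with $\sum_iB_i=1$. Fix an equilibrium $(\mathbf x^*,\mathbf p^*)$ and write

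$$b^*_{ij}=p_j^*x^*_{ij},\qquad g_i=\sum_jv_{ij}x^*_{ij},\qquad \underline p=\min_jp_j^*.$$

The prices and the utilities $g_i$ are positive and unique (Eisenberg and Gale, 1959). The equilibrium conditions are

$$\sum_jb^*_{ij}=B_i,\qquad\sum_ib^*_{ij}=p^*_j,\qquad \rho_{ij}:=\frac{B_iv_{ij}}{g_ip_j^*}\le1,\tag{1}$$

with $\rho_{ij}=1$ whenever $b^*_{ij}>0$.

### 2.2 Online Linear Fisher Markets

In period $t$ the values are $v_{ij,t}=v_{ij}e^{\varepsilon_{ij,t}}$, and buyer $i$ submits bids $b_{ij,t}$ that sum to $B_i$. Prices, allocations and utilities are

$$p_{j,t}=\sum_ib_{ij,t},\qquad x_{ij,t}=\frac{b_{ij,t}}{p_{j,t}},\qquad u_{i,t}=\sum_jv_{ij,t}x_{ij,t}.$$

An algorithm may observe realized values. It is not given the base values or the noise distribution.

## 3 Proportional Response for Online Fisher Markets

### 3.1 Warm Up: Two Timings of the Update

Both rules start from $b_{ij,1}=B_i/M$ and set

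$$b_{ij,t+1}=B_i\frac{v_{ij}e^{\tilde\varepsilon_{ij,t}}x_{ij,t}}{s_{i,t}},\qquad s_{i,t}=\sum_jv_{ij}e^{\tilde\varepsilon_{ij,t}}x_{ij,t}.\tag{2}$$

The online rule has $\tilde\varepsilon_t=\varepsilon_{t+1}$. The delayed rule has $\tilde\varepsilon_t=\varepsilon_t$, so that $s_{i,t}=u_{i,t}$.

With i.i.d. noise, the process of bids, prices and allocations has the same law under both rules. They differ only in how a bundle is correlated with the values at which it is consumed.

### 3.2 Assumptions and Performance Metrics

**Assumption 3.1.** All noise entries lie in $[-\sigma,\sigma]$. The input has a reference distribution $\mathcal P$ on $[-\sigma,\sigma]^{N\times M}$ with mean zero.

The input is *stationary* if the matrices $\varepsilon_t$ are i.i.d. with law $\mathcal P$. Entries of one matrix may be dependent.

The Shmyrev objective is

$$\varphi(\mathbf b,\varepsilon)=\sum_jp_j\log p_j-\sum_{i,j}b_{ij}(\log v_{ij}+\varepsilon_{ij}).$$

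Yang et al. compare against a minimizer of $\Phi=\mathbb E_{\mathcal P}\,\varphi(\cdot,\varepsilon)$. The minimizers are exactly the equilibrium bids $\mathbf b^*$ for the base values (Shmyrev, 2009). The benchmark and the individual regret of buyer $i$ are therefore

$$U_i=\mathbb E_{\mathcal P}\sum_jv_{ij}e^{\varepsilon_{ij}}x^*_{ij},\qquad\mathcal R_i=TU_i-\sum_{t=1}^T\mathbb E\,u_{i,t}.$$

On $[-\sigma,\sigma]$ the exponential lies between its tangent at zero and its chord. Hence

$$g_i\le U_i\le c\,g_i.\tag{3}$$

**Remark.** The analysis of Yang et al. identifies $\mathbb E\,\varphi(\mathbf b_t,\varepsilon_t)$ with $\mathbb E\,\Phi(\mathbf b_t)$, although $\mathbf b_t$ depends on $\varepsilon_t$. To see the difference, take one buyer, two items of base value 1, and $\varepsilon_t=\pm(\sigma,-\sigma)$ with equal probabilities. For $t\ge2$ the prices are $e^{\pm\sigma}/(2c)$. Thus $\Phi(\mathbf b_t)-\Phi(\mathbf b^*)$ is a positive constant, while $\varphi(\mathbf b_t,\varepsilon_t)-\Phi(\mathbf b^*)=-\log c<0$.

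**Definition 3.1 (Ratio).** Fix $\sigma$ and an input model. The ratio of an algorithm is the supremum of all $\alpha$ such that, as $T\to\infty$,

$$\frac1T\sum_{t=1}^T\mathbb E\,u_{i,t}\ge(\alpha-o(1))\,U_i$$

for every buyer and every equilibrium of every equal-budget market. The $o(1)$ term may depend only on $N$, $M$, $\sigma$ and, in Section 5, the mixing rate or block length.

The ratios in the table stay the same if this term may also depend on upper and lower bounds for the values and equilibrium prices.

All our guarantees rest on one deterministic estimate. Put

$$W=2\sigma+\max_{i,j}\max_{t\le T}\Big|\sum_{\tau\le t}\varepsilon_{ij,\tau}\Big|,\qquad\Lambda=2W+\log M,\qquad\ell_i=\log\frac1{B_i},$$

$$\Delta_i(\Lambda)=\min\left\{\Lambda+\ell_i+2\sqrt{\ell_i\Lambda T},\ \ \frac{\Lambda+1+\log(NT/\underline p)}{\underline p}\right\}.$$

**Proposition 3.1.** *Under either rule, for all budgets and every noise sequence bounded by $\sigma$,*

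$$\sum_{t=1}^T\log\frac{g_i}{s_{i,t}}\le\Delta_i(\Lambda)\qquad\text{for every buyer }i.$$

The function $\Delta_i$ is concave, so $\mathbb E\,\Delta_i(\Lambda)\le\bar\Delta_i:=\Delta_i(\mathbb E\Lambda)$.

### 3.3 Cascade Markets

Fix integers $K\ge1$ and $D\ge2$ and a large integer $n$. Define $A_0=1$ and

$$w_d=n^{D+2-d}A_{d-1}\quad(1\le d\le D+1),\qquad A_d=nw_d\quad(1\le d\le D).$$

The items are $(k,d)$ for $1\le k\le K$ and $1\le d\le D$, together with an anchor item $o$. We call $d$ the *level*, and we write $(k,D+1)=o$ for every $k$. All buyers have equal budgets, and they are of three kinds.

- Buyer $0$ wants all items of level 1.
- For each $k$ and $d\le D$, a group $[k,d]$ of $A_d$ buyers wants its *lower item* $(k,d)$ and its *upper item* $(k,d+1)$.
- An anchor group of $w_{D+1}$ buyers wants only $o$.

A wanted item of level $d$ has base value $w_d$, and an unwanted item has base value $1/n$. The noise is determined by numbers $\xi_{k,t}\in[-\sigma,\sigma]$. For $d\le D$, every buyer has noise $(-1)^{d-1}\xi_{k,t}$ on item $(k,d)$. The anchor item has no noise.

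**Proposition 3.2.** *For $n$ large, buyer $0$ holds only level-1 items in every equilibrium, and $g_0=1+O(1/n)$. Under the online rule, for every sequence $\xi$ and every $t\ge D+2$,*

$$u_{0,t}=\big(1+O(n^{-1/2})\big)\frac{\sum_k\exp(\xi_{k,t}+y_{k,t})}{\sum_k\exp(\xi_{k,t}+y_{k,t-1})},\qquad y_{k,t}=\sum_{d=2}^D(-1)^{d-1}\xi_{k,t-d+2}.\tag{4}$$

*The implied constants and the threshold for $n$ depend only on $K$, $D$ and $\sigma$.*

Each group effectively sets the price of its lower item, and it passes price movements down one level per period. Level-1 prices then swing further than level-1 values. As a result, buyer $0$ receives more of an item just when it is worth less. Both propositions are proved in Appendix A.

## 4 Stationary Input

Proposition 3.1 controls $s_{i,t}$. The next lemma bounds how far the utility consumed under the online rule can fall below it.

**Lemma 4.1.** *Under stationary input and the online rule, for all $i$ and $t$,*

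$$\mathbb E\log u_{i,t}\ge\mathbb E\log s_{i,t}-2\log c.$$

**Theorem 4.1.** *Under stationary input and for arbitrary budgets, every buyer satisfies*

$$\sum_{t=1}^T\mathbb E\,u_{i,t}\ge\begin{cases}g_i\,(T-\bar\Delta_i)&\text{under the delayed rule,}\\ c^{-2}g_i\,(T-\bar\Delta_i)&\text{under the online rule,}\end{cases}$$

*where $\bar\Delta_i=\tilde O(\min\{T^{3/4},\sqrt T/\underline p\})$. The $T^{3/4}$ estimate does not depend on the base values. A buyer whose own values carry no noise has the first guarantee under both rules.*

By (3), the ratios of the delayed and online rules are at least $c^{-1}$ and $c^{-3}$. The next two theorems show that neither can be raised.

**Theorem 4.2.** *For all $\sigma,\eta>0$ there is an equal-budget market with stationary input in which some buyer has $U_i=c\,g_i$ for every equilibrium and, under the online rule,*

$$\mathbb E\,u_{i,t}\le(c^{-3}+\eta)\,U_i\qquad\text{for all }t\ge4.$$

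Since $U_i=c\,g_i$ in this market, the factor $c^{-2}$ in Theorem 4.1 is also sharp. The two rules therefore remain separated if $g_i$ replaces $U_i$ as the benchmark.

**Theorem 4.3.** *Fix $\sigma,\eta>0$, $n\ge2$ and $T$. Consider any randomized allocation algorithm, even one that sees all realized values in advance. There is an equal-budget market with $N=M=n$, stationary input, values in $[e^{-\sigma},e^\sigma]$ and a unique equilibrium, with prices $1/n$, in which some buyer has*

$$\frac1T\sum_{t=1}^T\mathbb E\,u_{i,t}\le\Big(\frac1c+\frac{c-1}{cn}+\eta\Big)U_i.$$

Letting $n$ grow completes the stationary column of the table. We finally show that the exponent $3/4$ in the first guarantee of Theorem 4.1 cannot be lowered while the dependence on market size stays logarithmic.

**Theorem 4.4.** *For every $\sigma>0$ and all large $T$, there is an equal-budget market with $N=M=T$, stationary input and a unique equilibrium, in which buyer $1$ has constant values, $U_1=g_1=1$, and*

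$$\mathcal R_1\ge\frac{\sqrt\sigma\,T^{3/4}}{300}$$

*under either rule.*

The proofs are in Appendix B.

## 5 Non-stationary Input

We consider versions of the three models of Yang et al. Distances between distributions are in total variation.

- **Independent input with corruptions.** The $\varepsilon_t$ are independent, and the average distance of their laws from $\mathcal P$ over $t\le T$ is at most $\delta$. Set $\kappa=1$.
- **Ergodic input.** For all $t>\kappa\ge1$, the law of $\varepsilon_t$ given $\varepsilon_1,\dots,\varepsilon_{t-\kappa}$ is within $\delta_\kappa$ of $\mathcal P$, where the mixing rate $\delta_\kappa$ tends to zero. Choose any $\kappa$ and set $\delta=\delta_\kappa$.
- **Periodic input.** Consecutive blocks of $\kappa$ periods are i.i.d., and $\mathcal P$ is the average of the marginal laws within a block. Set $\delta=0$.

**Theorem 5.1.** *For arbitrary budgets and every noise sequence bounded by $\sigma$,*

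$$\sum_{t=1}^Tu_{i,t}\ge\begin{cases}g_i\,(T-\Delta_i(\Lambda))&\text{under the delayed rule,}\\ e^{-2\sigma}g_i\,(T-\Delta_i(\Lambda))&\text{under the online rule.}\end{cases}$$

*In each of the three models, $\mathbb EW=O\big(\sigma\delta T+\sigma\sqrt{\kappa T\log(2MN)}\big)$.*

For ergodic and periodic input it follows that $\bar\Delta_i=o(T)$. The two rules thus have ratios at least $1/c$ and $e^{-2\sigma}/c$. Both models contain stationary input, so Theorem 4.3 shows that $1/c$ is optimal.

The factor $e^{-2\sigma}$ is the largest possible one-period drop in a value. The online rule can incur essentially this loss in every period.

**Theorem 5.2.** *For all $\sigma,\eta>0$ there is an equal-budget market with periodic input of block length two in which, under the online rule, some buyer has*

$$\mathbb E\,u_{i,t}\le\big(e^{-2\sigma}/c+\eta\big)U_i$$

*for every equilibrium and all large $t$. The same holds for an ergodic input driven by a two-state Markov chain.*

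This completes the table. The proofs are in Appendix C.

## 6 Conclusions and Future Works

For bounded noise, we determined the worst-case individual guarantee of online proportional response under stationary, ergodic and periodic input. In each model it is strictly below the best uniform guarantee, which the delayed rule attains. This comparison concerns the worst-off buyer. It does not say that delay helps in every market, or that it improves the Shmyrev objective.

Our cascade markets use common shocks and ties. We leave open the exact constant for the online rule when buyers' shocks are independent, and when the market is fixed and has no ties.

## A Proofs in Section 3

### A.1 Proof of Proposition 3.1

For $0\le t\le T$ define

$$P_{j,t}=\sum_{\tau\le t}\log\frac{p_{j,\tau}}{p_j^*},\qquad L_{i,t}=\sum_{\tau\le t}\log\frac{g_i}{s_{i,\tau}},\qquad S_{ij,t}=\sum_{\tau\le t}\tilde\varepsilon_{ij,\tau}.$$

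Under either rule $|S_{ij,t}|\le W$. Iterating (2) gives

$$b_{ij,t+1}=\frac{B_i}M\,\rho_{ij}^{\,t}\exp(S_{ij,t}+L_{i,t}-P_{j,t}).\tag{5}$$

Since $b_{ik,t+1}\le B_i$, conditions (1) imply

$$L_{i,t}\le P_{k,t}+W+\log M\qquad\text{whenever }b^*_{ik}>0.\tag{6}$$

**The first bound.** Fix $\lambda\in(0,1]$ and let $\Psi_t=\sum_jp_j^*e^{\lambda P_{j,t}}$, so that $\Psi_0=1$. If $b^*_{ik}>0$, then Jensen's inequality, (5) and (6) give

$$\sum_j\frac{b_{ij,t+1}}{B_i}e^{\lambda P_{j,t}}\le\Big(\sum_j\frac{b_{ij,t+1}}{B_i}e^{P_{j,t}}\Big)^\lambda\le e^{\lambda(W+L_{i,t})}\le e^{\lambda(\Lambda+P_{k,t})}.$$

Multiplying by $b^*_{ik}$ and summing over $i$ and $k$ yields $\sum_jp_{j,t+1}e^{\lambda P_{j,t}}\le e^{\lambda\Lambda}\Psi_t$. By Hölder's inequality,

$$\Psi_{t+1}=\sum_j(p_j^*)^{1-\lambda}p_{j,t+1}^\lambda e^{\lambda P_{j,t}}\le\Psi_t^{1-\lambda}\big(e^{\lambda\Lambda}\Psi_t\big)^\lambda=e^{\lambda^2\Lambda}\Psi_t.$$

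Inequality (6) also gives $B_ie^{\lambda L_{i,T}}\le e^{\lambda\Lambda}\sum_kb^*_{ik}e^{\lambda P_{k,T}}\le e^{\lambda\Lambda}\Psi_T$. Therefore

$$L_{i,T}\le\Lambda+\lambda\Lambda T+\ell_i/\lambda.$$

Take $\lambda=\min\{1,\sqrt{\ell_i/(\Lambda T)}\}$, or let $\lambda\to0$ if $\ell_i=0$. This proves the first bound.

**The second bound.** Let $H=W+\frac12\log(NT/\underline p)$. For a set $J$ of items write $p^*(J)=\sum_{j\in J}p^*_j$, and define $p_t(J)$ likewise. Let

$$G_t=\max_J\Big\{\sum_{j\in J}p_j^*P_{j,t}-\frac H{\underline p}\,p^*(J)\big(1-p^*(J)\big)\Big\},$$

so that $G_0=0$. Fix $1\le t\le T$ and a maximizer $J$. Neither removing an item $j\in J$ nor adding an item $k\notin J$ increases the expression. Hence

$$P_{j,t}\ge\frac H{\underline p}\big(1-2p^*(J)+p_j^*\big),\qquad P_{k,t}\le\frac H{\underline p}\big(1-2p^*(J)-p_k^*\big),$$

and $P_{j,t}-P_{k,t}\ge2H$.

Suppose that $b^*_{ik}>0$ for some $k\notin J$. For every $j\in J$, (5) gives

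$$x_{ij,t}\le\frac{x_{ij,t}}{x_{ik,t}}\le\frac{p_k^*}{p_j^*}e^{2W+P_{k,t}-P_{j,t}}\le\frac1{NT}.$$

All such buyers together spend at most $1/T$ on $J$. The remaining buyers spend only on $J$ in equilibrium, so their budgets total at most $p^*(J)$. Consequently

$$\sum_{j\in J}p_j^*(P_{j,t}-P_{j,t-1})\le p_t(J)-p^*(J)\le\frac1T,$$

where the first step uses $\log z\le z-1$. Thus $G_t\le G_{t-1}+1/T$, and $G_T\le1$. Taking $J=\{k\}$ in the definition of $G_T$ gives $P_{k,T}\le(H+1)/\underline p$ for every $k$. The second bound now follows from (6) and $\underline p\le1$. ∎

### A.2 Proof of Proposition 3.2

Scaling all budgets by one constant does not change allocations, so we give each buyer budget 1. Members of a group bid identically, and we work with their total bids and holdings. The symbol $\doteq$ denotes equality up to a factor $1+O(n^{-1/2})$. All implied constants depend only on $K$, $D$ and $\sigma$.

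**The equilibrium.** Price each level-$d$ item at $\theta w_d$, where

$$\theta=\frac{w_{D+1}+K\sum_{d=1}^DA_d+1}{w_{D+1}+K\sum_{d=1}^Dw_d}=1+O(1/n).$$

The prices sum to the total budget. The items with the best value per unit price for a buyer are exactly those she wants.

Let buyer $0$ spend $1/K$ on each level-1 item. For $d=1,\dots,D$ in turn, let group $[k,d]$ pay the rest of the price of its lower item and spend what remains on its upper item. This is possible because $A_{d-1}<\theta w_d<A_d$. The anchor group spends everything on $o$, which then clears because prices and budgets have the same sum. These are therefore the equilibrium prices, and the first claim follows with $g_0=1/\theta$.

**An invariant region.** Let $\epsilon_{k,d,t}$ be the noise on item $(k,d)$, and let $\pi_{k,d,t}=\log(p_{(k,d),t}/w_d)$. Put $C_d=(2\sigma+1)(D+2-d)$. We prove by induction that the following hold for all $t\ge2$.

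- **(a)** Each group $[k,d]$ holds at least $1-n^{-1/2}$ of its lower item, and it spends at least that fraction of its budget on its upper item. Buyer $0$ and the anchor group spend at least that fraction on wanted items.
- **(b)** For $1\le d\le D+1$, we have $-(D+1-d)\log n-C_d\le\pi_{k,d,t}\le C_d$.

We first show that the bids on each item from buyers who do not want it total $O(1/n)$. At $t=2$, bids are proportional to current values, because each buyer's first bundle contains equal shares of all items. The claim follows because every group, and buyer $0$, wants an item whose base value is at least its total budget. For $t\ge3$, (a) and (b) at time $t-1$ give $s_{i,t-1}=\Omega(1)$ for every buyer. An unwanted bid is then $O(x_{ij,t-1}/n)$, and we sum over $i$.

This proves (a) for buyer $0$ and the anchor group. Since $A_D=w_{D+1}/n$, it also gives $\pi_{k,D+1,t}=O(1/n)$, and hence (b) for $d=D+1$.

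Now consider group $[k,d]$. The ratio of its lower bid to its upper bid is $\doteq e^\chi/n$, where

$$\chi=\epsilon_{k,d,t}-\epsilon_{k,d+1,t}+\begin{cases}-(D+1-d)\log n,&t=2,\\ \pi_{k,d+1,t-1},&t\ge3.\end{cases}$$

For $t=2$ this holds because $w_{d+1}=n^{D+2-d}w_d$. For $t\ge3$ it holds because the group's previous holdings were $\doteq1$ of the lower item and $\doteq A_de^{-\pi_{k,d+1,t-1}}/w_{d+1}$ of the upper item. In both cases

$$-(D+1-d)\log n-C_d+1\le\chi\le C_d-1.$$

The upper bid is therefore $A_d(1-O(1/n))$, and the lower bid is $\doteq w_de^\chi=\Omega(nA_{d-1})$. All other bids on the lower item total at most $A_{d-1}+O(1/n)$. So the group holds $1-O(1/n)$ of that item, and $\pi_{k,d,t}=\chi+O(n^{-1/2})$. For large $n$ this gives (a) and (b), with constants that do not depend on $t$.

In particular, for $t\ge3$ and $d\le D$,

$$\pi_{k,d,t}=\epsilon_{k,d,t}-\epsilon_{k,d+1,t}+\pi_{k,d+1,t-1}+O(n^{-1/2}).\tag{7}$$

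**The bids of buyer $0$.** An exact identity prevents errors from accumulating in her bids. Define

$$I_{k,t}=b_{0,(k,1),t}\prod_{d=1}^D\frac{\text{upper bid of }[k,d]\text{ in period }t}{\text{lower bid of }[k,d]\text{ in period }t}.$$

The update in period $t$ multiplies buyer $i$'s bid on a wanted item $j$ by $r_j/s_{i,t-1}$, where $r_j$ is the current value of $j$ divided by its previous price. The number $r_j$ is the same for all buyers who want $j$. The product telescopes, so $I_{k,t}=I_{k,t-1}\,r_o/s_{0,t-1}$. Since $I_{k,1}$ does not depend on $k$, neither does $I_{k,t}$.

Write $\Sigma_{k,d,t}=\sum_{m=d}^D\pi_{k,m,t}$. The $d$-th factor of the product is $\doteq ne^{-\pi_{k,d,t}}$, and buyer $0$ spends $\doteq1$ on level 1. Hence

$$b_{0,(k,1),t}\doteq\frac{e^{\Sigma_{k,1,t}}}{\sum_le^{\Sigma_{l,1,t}}}.$$

Unwanted items add only $O(1/n)$ to her utility, so

$$u_{0,t}=\sum_ke^{\xi_{k,t}-\pi_{k,1,t}}\,b_{0,(k,1),t}+O(1/n)\doteq\frac{\sum_ke^{\xi_{k,t}+\Sigma_{k,2,t}}}{\sum_ke^{\Sigma_{k,1,t}}}.$$

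Summing (7) over levels gives $\Sigma_{k,d,t}=\epsilon_{k,d,t}+\Sigma_{k,d+1,t-1}+O(n^{-1/2})$ for $t\ge3$. For $t\ge D+2$, at most $D$ applications of this identity give

$$\Sigma_{k,2,t}=y_{k,t}+O(n^{-1/2}),\qquad\Sigma_{k,1,t}=\xi_{k,t}+y_{k,t-1}+O(n^{-1/2}).$$

This proves (4). ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 4.1

For $t=1$ the allocation is deterministic, so $u_{i,1}$ and $s_{i,1}$ have the same law. For $t\ge2$, condition on $\varepsilon_1,\dots,\varepsilon_{t-1}$. Let $\hat b_{lj}$ and $\hat p_j$ be the bids and prices that would result from $\varepsilon_t=0$. For every buyer $l$,

$$b_{lj,t}=\frac{\hat b_{lj}e^{\varepsilon_{lj,t}}}{Z_l},\qquad Z_l=\sum_j\frac{\hat b_{lj}}{B_l}e^{\varepsilon_{lj,t}}\in[e^{-\sigma},e^\sigma].$$

Hence $q_j:=\hat p_j/p_{j,t}$ lies in $[e^{-2\sigma},e^{2\sigma}]$, and so $(1+q_j)/2\le c\sqrt{q_j}$.

Set $z_j=e^{\varepsilon_{ij,t}}$ and $z'_j=e^{\varepsilon_{ij,t+1}}$. Use the inner product $\langle f,h\rangle=\sum_j\omega_jf_jh_j$ with weights $\omega_j=v_{ij}\hat b_{ij}/\hat p_j>0$. Then

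$$u_{i,t}=\frac{\langle z,qz\rangle}{Z_i},\qquad s_{i,t}=\frac{\langle z',qz\rangle}{Z_i}.$$

The vector $z'$ has the law of $z$ and is independent of $\varepsilon_t$.

Consider $F(a)=\mathbb E\log\langle z,a\rangle-\frac12\langle a,a\rangle$ on nonzero vectors $a\ge0$. It tends to $-\infty$ at zero and at infinity, so it has a maximizer $a$. Its $j$-th partial derivative is $\omega_j(\mathbb E[z_j/\langle z,a\rangle]-a_j)$, which is positive when $a_j=0$. The maximizer is therefore interior, and

$$a=\mathbb E\frac z{\langle z,a\rangle},\qquad\text{which implies}\qquad\langle a,a\rangle=1.$$

Given $\varepsilon_t$, Jensen's inequality in $z'$ yields

$$\mathbb E_{z'}\log\frac{\langle z',qz\rangle}{\langle z',a\rangle}\le\log\langle a,qz\rangle.$$

Since $\mathbb E\log\langle z',a\rangle=\mathbb E\log\langle z,a\rangle$, we obtain

$$\mathbb E\log\langle z',qz\rangle\le\mathbb E\log\big(\langle a,z\rangle\langle a,qz\rangle\big).$$

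Finally, the AM–GM and Cauchy–Schwarz inequalities give

$$\langle a,z\rangle\langle a,qz\rangle\le\Big\langle a,\frac{1+q}2z\Big\rangle^2\le c^2\langle a,\sqrt q\,z\rangle^2\le c^2\langle z,qz\rangle.$$

Subtract $\mathbb E\log Z_i$ from both sides of the resulting inequality and remove the conditioning. ∎

### B.2 Proof of Theorem 4.1

By $z\ge1+\log z$ and Proposition 3.1,

$$\sum_{t=1}^Ts_{i,t}\ge g_i\big(T-\Delta_i(\Lambda)\big).\tag{8}$$

We have $s_{i,t}=u_{i,t}$ under the delayed rule, and under both rules if buyer $i$ has no noise. This gives the first guarantee. Under the online rule, Lemma 4.1 gives

$$\sum_t\mathbb E\frac{c^2u_{i,t}}{g_i}\ge T+\sum_t\mathbb E\log\frac{c^2u_{i,t}}{g_i}\ge T+\sum_t\mathbb E\log\frac{s_{i,t}}{g_i}\ge T-\bar\Delta_i.$$

It remains to bound $\mathbb EW$. We use the maximal Azuma–Hoeffding inequality: a martingale started at zero, with $m$ increments bounded by $a$, ever reaches absolute value $r$ with probability at most $2e^{-r^2/(2ma^2)}$. By a union bound and integration, the expected largest absolute value among $MN$ such martingales is

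$$O\big(a\sqrt{m\log(2MN)}\big).\tag{9}$$

Hence $\mathbb EW=O(\sigma\sqrt{T\log(2MN)})$, which gives the stated order of $\bar\Delta_i$. ∎

### B.3 Proof of Theorem 4.2

Take the cascade market with $D=2$, and let the $\xi_{k,t}$ be independent and uniform on $\{-\sigma,\sigma\}$. Buyer $0$ holds only level-1 items in equilibrium, so $U_0=c\,g_0$. Here $y_{k,t}=-\xi_{k,t}$, and for $t\ge4$ formula (4) reads

$$u_{0,t}=\big(1+O(n^{-1/2})\big)\Big(\frac1K\sum_ke^{\xi_{k,t}-\xi_{k,t-1}}\Big)^{-1}.$$

The summands are i.i.d. with mean $c^2$ and lie in $[e^{-2\sigma},e^{2\sigma}]$. By the law of large numbers and bounded convergence, the expectation of the last factor tends to $c^{-2}$ as $K\to\infty$. This expectation does not depend on $t$ or $n$. Choose $K$ large and then $n$ large. ∎

### B.4 Proof of Theorem 4.3

Fix $0<\gamma<\sigma/2$ and $0\le\mu<1$. For each buyer $k$ choose a permutation $\nu_k$ with $\nu_k(k)=1$. In market $k$, let

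$$v_{ij,t}=\exp\big(\zeta_{ij,t}+\xi_t\mathbf 1\{j=1\}\big),$$

where all the variables $\zeta_{ij,t}$ and $\xi_t$ are independent. Each $\xi_t$ is uniform on $\{\pm(\sigma-2\gamma)\}$. Each $\zeta_{ij,t}$ lies in $\{\pm\gamma\}$, with mean $\mu\gamma$ if $j=\nu_k(i)$ and mean zero otherwise. Both the log-values and their deviations from their means lie in $[-\sigma,\sigma]$.

For $\mu>0$ the base values are $e^{\mu\gamma}$ along $\nu_k$ and 1 elsewhere. The unique equilibrium has prices $1/n$ and allocation $\nu_k$. In particular, $U_k\ge\cosh(\sigma-2\gamma)$ in market $k$.

For $\mu=0$ the $n$ markets coincide. The expected total utility per period is then at most $e^\gamma(n-1+c)$. So some buyer $k$ has expected average utility at most $e^\gamma(1+(c-1)/n)$.

There are finitely many value sequences of length $T$, and their probabilities in market $k$ are continuous in $\mu$. Her expected utility is therefore continuous in $\mu$. Choose $\gamma$ small and then $\mu>0$ small. ∎

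### B.5 Proof of Theorem 4.4

Let the $\xi_t$ be i.i.d. and uniform on $\{-\sigma,\sigma\}$. Set $v_{ii,t}=1$ for all $i$, and $v_{i,i-1,t}=e^{\xi_t}$ for $i\ge2$. All other values equal a constant $\gamma\in(0,1)$.

The equilibrium prices are $1/N$. Only buyer $N$ demands item $N$, so she spends her whole budget on it. By downward induction, the only equilibrium gives item $i$ to buyer $i$.

Buyer $1$ has no noise, and the allocations have the same law under both rules. It thus suffices to treat the online rule. For fixed $T$ her utility is continuous at $\gamma=0$, since all prices and denominators remain positive there. We prove the bound at $\gamma=0$ with 256 in place of 300, and the theorem follows for small $\gamma>0$.

**Monotonicity.** For $t\ge2$, let $\beta_{i,t}$ be the fraction of her budget that buyer $i$ bids on item $i-1$, with $\beta_{1,t}=0$. For $j<N$, put $q_{j,t}=Np_{j,t}=1-\beta_{j,t}+\beta_{j+1,t}$. For $2\le i<N$,

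$$\frac{\beta_{i,t+1}}{1-\beta_{i,t+1}}=e^{\xi_{t+1}}\frac{\beta_{i,t}}{1-\beta_{i,t}}\frac{q_{i,t}}{q_{i-1,t}}=e^{\xi_{t+1}}\frac{\beta_{i,t}}{1-\beta_{i-1,t}+\beta_{i,t}}\Big(1+\frac{\beta_{i+1,t}}{1-\beta_{i,t}}\Big).\tag{10}$$

At $t=2$ the odds equal $e^{\xi_2}$ for every $i\ge2$. Influence travels one index per period, and $N=T$. Hence $\beta_{2,t}$ is unchanged for $t\le T$ if we run (10) on the infinite chain, as we now do.

The last expression in (10) is nondecreasing in each of the three $\beta$'s. By induction $\beta_{i,t}\le\beta_{i+1,t}$ for all $i$, and so $q_{j,t}\in[1,2]$.

Let $Y_t=\sum_{\tau=2}^t\xi_\tau$ and $P_{j,t}=\sum_{\tau=2}^t\log q_{j,\tau}$. Iterating (10) gives

$$\log\frac{\beta_{i,t}}{1-\beta_{i,t}}=Y_t-(P_{i-1,t-1}-P_{i,t-1})\qquad(i\ge2).\tag{11}$$

For $i\ge t$ the left side equals $Y_t$, by induction from (10). Since $\beta_{i,t}$ is nondecreasing in $i$, (11) shows that $P_{j,t}$ is nonincreasing in $j$. Thus

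$$0\le P_{j,t}\le h:=P_{1,T}\qquad\text{for all }j\text{ and all }t\le T.$$

**A lower bound on $h$.** Put $a=\sigma\sqrt T/4$ and $m=\lfloor h/a\rfloor+1$. Let $Z$ count the periods $2\le t\le T$ with $Y_t\ge a$.

In such a period, the $m$ differences $P_{i-1,t-1}-P_{i,t-1}$ with $2\le i\le m+1$ sum to at most $h<ma$. One of them is less than $a$, so (11) and monotonicity give $\beta_{m+1,t}\ge1/2$. Using $\log q\ge(q-1)/2$ on $[1,2]$, we get

$$\frac{h^2}a+h\ge mh\ge\sum_{j\le m}P_{j,T}\ge\frac12\sum_{t=2}^T\beta_{m+1,t}\ge\frac Z4.$$

We have $Z\le T$, and $a\le T$ for large $T$. Therefore

$$h\ge\min\{Z/8,\sqrt{aZ/8}\}\ge\frac Z8\sqrt{\frac aT}.$$

A standard normal variable exceeds $\sqrt2/4$ with probability greater than $0.36$. By the central limit theorem, for large $T$ we have $\Pr(Y_t\ge a)\ge1/3$ whenever $T/2+1\le t\le T$. Hence $\mathbb EZ\ge T/8$ and $\mathbb Eh\ge\sqrt\sigma\,T^{3/4}/128$.

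Finally, $u_{1,1}\le1$. For $t\ge2$ we have $1-u_{1,t}=1-1/q_{1,t}\ge\frac12\log q_{1,t}$. So $\mathcal R_1\ge\frac12\mathbb Eh\ge\sqrt\sigma\,T^{3/4}/256$. ∎

## C Proofs in Section 5

### C.1 Proof of Theorem 5.1

Both guarantees follow from (8), because $u_{i,t}=s_{i,t}$ under the delayed rule and $u_{i,t}\ge e^{-2\sigma}s_{i,t}$ under the online rule. For the bound on $\mathbb EW$ we may assume $\kappa\le T$, since $W\le\sigma(T+2)$.

*Independent input.* For each entry, the absolute values of the means sum to at most $2\sigma\delta T$. Apply (9) to the centered variables.

*Ergodic input.* Subtract from $\varepsilon_{ij,t}$ its conditional mean given $\varepsilon_1,\dots,\varepsilon_{t-\kappa}$. The absolute values of these means sum to at most $2\sigma\delta T+\sigma\kappa$. Along each residue class modulo $\kappa$, the remainders form a martingale difference sequence with at most $\lceil T/\kappa\rceil$ terms, each bounded by $2\sigma$. Apply (9) to each class and add the $\kappa$ bounds.

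*Periodic input.* The block sums are i.i.d., centered and bounded by $\sigma\kappa$. Apply (9) to them, and add $\sigma\kappa$ for an incomplete block. ∎

### C.2 Proof of Theorem 5.2

Take the cascade market with $K=2$ and $\xi_{1,t}=-\xi_{2,t}=(-1)^t\sigma$. This input is periodic with block length two. The distribution $\mathcal P$ is uniform on its two noise matrices, so $U_0=c\,g_0$.

Here $y_{k,t}=-(D-1)\xi_{k,t}$ and $y_{k,t-1}=(D-1)\xi_{k,t}$. For $t\ge D+2$, formula (4) becomes

$$u_{0,t}=\big(1+O(n^{-1/2})\big)\frac{\cosh((D-2)\sigma)}{\cosh(D\sigma)}.$$

The fraction tends to $e^{-2\sigma}$ as $D\to\infty$. Choosing $D$ large and then $n$ large proves the periodic case.

For the ergodic case, let $\xi_{1,t}=-\xi_{2,t}$ be the stationary Markov chain on $\{-\sigma,\sigma\}$ that changes sign with probability $1-\gamma$, where $0<\gamma<1$. It has the same $\mathcal P$, and $\delta_\kappa=\frac12|1-2\gamma|^\kappa$ tends to zero.

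The fraction in (4) depends only on the last $D$ periods and is at most $e^{2D\sigma}$. With probability at least $1-D\gamma$, the signs alternate throughout those periods. Hence, for $t\ge D+2$,

$$\mathbb E\,u_{0,t}\le\big(1+O(n^{-1/2})\big)\Big(\frac{\cosh((D-2)\sigma)}{\cosh(D\sigma)}+D\gamma e^{2D\sigma}\Big).$$

Choose $D$ large, then $\gamma$ small and $n$ large. ∎
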